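\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\title{Online Learning with Ensembles of Arbitrary Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{theorem}{Theorem}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Online learning of a perceptron by $K$ students in $N$ dimensions is analyzed for arbitrary ensemble sizes, learning rules and interactions. The optimal error of the majority vote is found exactly in three regimes. For $K\ll N$ it is that of the best single student. For every $K$ above a multiple of $N$ and a voting margin $\gamma\gg N^{-1/2}$ it follows a new learning curve, which lies strictly between the single student and the Bayes curve. For $K\gg N$ and $\gamma\ll N^{-1/2}$ the Bayes error is reached. Noninteracting students with $\gamma\gg N^{-1/2}$ gain nothing, however many there are, but without this condition $N\ln^3N$ of them already beat every single student. At constant margin the bounds survive arbitrary reweighting of the students for $\ln K\ll N$, and this threshold is sharp.
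\end{abstract}

The perceptron is the simplest network for which online learning has a known price. From $\alpha N$ random examples in $N$ dimensions the best online rule obtains a generalization error decaying as $0.88/\alpha$ \cite{Kin92}, whereas Bayes optimal inference gives $0.44/\alpha$ \cite{Opp91,Bar19}. The Bayes classifier is a vote among many students, so one may hope to close the gap with an ensemble. Urbanczik \cite{Urb99} showed that this fails for $1\ll K\ll N$ students which share one self-averaging rule, keep a mutual overlap of order one, and interact at most through their common output. Such an ensemble is emulated by a single student. Later work has compared the standard rules at finite $K$ \cite{Miy05}.

Large ensembles and general interactions are not covered by this argument, and \cite{Urb99} ends by asking how a large state space could be put to better use. The learning curves of \cite{Man17} concern algorithms which pass only single-site marginals from one mini-batch to the next. Lower bounds for arbitrary streaming algorithms, such as those for regression in \cite{Sha19,Ope26}, assume a memory too small to hold $N$ examples. An ensemble with $K\gg N$ can store the whole training set, so any limit on its performance must have a different origin.

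Here we determine this limit. The teacher $B$ is uniform on the unit sphere of $\R^N$. The inputs $\xi^1,\dots,\xi^n$, $n=\lfloor\alpha N\rfloor$, are independent standard normal vectors with labels $\tau^\mu=\sign(B\cdot\xi^\mu)$. As in \cite{Urb99}, each student moves along the current input,
\begin{equation}
J_i^\mu=J_i^{\mu-1}+N^{-1}f_i^\mu\,\xi^\mu,\qquad i=1,\dots,K. \label{update}
\end{equation}
The initial vectors and any coin flips form a seed, which is independent of teacher and inputs but otherwise arbitrary. The \emph{record} of a set $S$ of students at time $\mu$ consists of the seed and, for all $\nu\le\mu$, of $\tau^\nu$, $|\xi^\nu|$ and the fields $J_i^{\nu-1}\cdot\xi^\nu$ with $i\in S$. It determines all overlaps within $S$. The amplitude $f_i^\mu$ may be any measurable function of the record of the whole ensemble, and this function may depend on $i$, $\mu$, $N$ and $\alpha$. We call $S$ \emph{closed} if the amplitudes of its members depend only on the record of $S$. The ensemble has \emph{range} $L$ if each student belongs to a closed set of size at most $L$. Noninteracting students have range one.

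For a fresh input $\xi$ the vote and its error at margin $\gamma$ are
\begin{equation}
M(\xi)=\sum_i w_i\sign(J_i^n\cdot\xi),\qquad
\epsilon_\gamma=\Pr\left[\,\sign(B\cdot\xi)\,M(\xi)\le\gamma\,\right].
\end{equation}
The probability is over all sources of randomness, and $w_i=1/K$ unless stated otherwise. Thus $\epsilon_0$ is the generalization error. When the mutual overlap is of order one, as in \cite{Urb99}, the limit law of $M$ has no atom at zero, and a margin such as $\gamma=N^{-1/4}$ costs nothing. A single student with normalized overlap $\sqrt\rho$ has the error $\cE(\rho)=\pi^{-1}\arccos\sqrt\rho$.

All learning curves will be expressed through one scalar problem. Let $W_p$ be a standard Brownian motion and $\tau=\sign W_1$. Given $\tau$ and the path up to time $p<1$, with $W_p=h$, the mean of $W_1$ is
\begin{equation}
Y_p(h,\tau)=h+\tau\sqrt{1-p}\;\lambda\!\left(\frac{-\tau h}{\sqrt{1-p}}\right),
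\qquad \lambda(u)=\frac{e^{-u^2/2}}{\int_u^\infty e^{-x^2/2}dx}.
\end{equation}
Its mean square error is $V(p)=(1-p)(1-\psi(p))$, where for a standard normal $z$ and $u=z\sqrt{p/(1-p)}$
\begin{equation}
\psi(p)=\av{\lambda(u)\lambda(-u)}=\sqrt{2(1-p)/\pi}\,\av{\lambda(\sqrt p\,z)}. \label{psi}
\end{equation}
We put $V(1)=\psi(1)=0$ and define three functions of $\alpha$, all vanishing at $\alpha=0$, by
\begin{equation}
\dot\rho_1=1-\rho_1-V(\rho_1),\qquad
\dot\rho_2=1-\rho_2-V(\rho_3),\qquad
\rho_3=\alpha\,\psi(\rho_3). \label{curves}
\end{equation}
Write $\cE_j=\cE(\rho_j(\alpha))$. Then $\cE_1$ is the optimal single student curve of \cite{Kin92} and $\cE_3$ is the Bayes curve of \cite{Opp91}. The curve $\cE_2$ is new, and we shall see that $\cE_1>\cE_2>\cE_3$ for all $\alpha>0$.

\begin{theorem}
Fix $\alpha>0$ and let $K$, $L$ and $\gamma\in[0,1/4]$ depend on $N$. The infimum of $\epsilon_\gamma$ over all ensembles of $K$ students converges to
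\begin{itemize}
\item[(a)] $\cE_1$, if $K=o(N)$;
\item[(b)] $\cE_2$, if $K\ge3n$ and $\gamma^2N\to\infty$;
\item[(c)] $\cE_3$, if $K/N\to\infty$ and $\gamma^2N\to0$;
\item[(d)] $\cE_1$, for any $K$, if only ensembles of range $L=o(\gamma^2N)$ are admitted.
\end{itemize}
If the vote is replaced by the perceptron with weight vector $K^{-1}\sum_iJ_i^n$, the optimal generalization error converges to $\cE_1$ for $K=o(N)$ and to $\cE_2$ for all $K>n$.
\end{theorem}

Part (a) contains the bound of \cite{Urb99} for the perceptron, now with no assumption on rules, overlaps or interactions. The other parts concern ensembles of unbounded size. The lower bounds also tolerate selection.

\begin{theorem}
If $\ln(2+K/N)=o(\gamma^2N)$, the lower bounds in (b) and (d) hold for any weights $w_i\ge0$, $\sum_iw_i=1$, chosen after training, even with knowledge of the teacher. The one in (b) then also holds if at each step every student may be replaced by a multiple of any other, the choices depending on the record.
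\end{theorem}

Finally, the conditions on size and margin cannot be dropped.

\begin{theorem}
Fix $\alpha,\kappa>0$.
\begin{itemize}
\item[(a)] Some ensemble of $\lfloor\kappa N\rfloor$ students has $\limsup\epsilon_{1/4}<\cE_1$.
\item[(b)] For $j=1,2$, some ensemble of $\lceil e^{\kappa N}\rceil$ students, with weights depending on the seed and the training set, has $\limsup\epsilon_{1/4}\le\cE(\rho_3-e^{-2\kappa}(\rho_3-\rho_j))<\cE_j$. For $j=1$ it has range two.
\item[(c)] There is a randomized rule such that $K\ge N\ln^3N$ noninteracting students, using it with independent coin flips, have $\limsup\epsilon_\gamma<\cE_1$ for $\gamma=N^{-1/2}\ln^{-2}N$.
\end{itemize}
\end{theorem}

We begin by comparing the three curves. The function $\lambda$ is convex with $0<\lambda'<1$ \cite{Sam53}. So $|Y_p|\le1+2|h|$, and $Y_p$ is strictly increasing in $h$. For $p<p'$ the estimates $Y_p$ and $Y_{p'}$ therefore differ, and $V(p)-V(p')=\langle(Y_{p'}-Y_p)^2\rangle>0$. Since $(\ln\lambda)''=\lambda'-1<0$, the even function $\lambda(u)\lambda(-u)$ decreases with $|u|$, and $\psi$ is decreasing. Hence $\rho_3$ is well defined and increasing, and $1-p-V(p)=(1-p)\psi(p)$ has slope in $[-1,0]$.

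By convexity of $\lambda$ and the last form in (\ref{psi}), $\psi(p)/(1-p)$ has a positive derivative. As $\dot\rho_3=\psi^2/(\psi-\rho_3\psi')$, this is equivalent to $\dot\rho_3>(1-\rho_3)\psi(\rho_3)$ for $\alpha>0$. Therefore
\begin{equation}
\rho_3-\rho_2=\int_0^\alpha e^{a-\alpha}\left[\dot\rho_3-(1-\rho_3)\psi(\rho_3)\right](a)\,da>0. \label{gap}
\end{equation}
It follows that $\dot\rho_2>1-\rho_2-V(\rho_2)$, and so $\rho_2>\rho_1$. For large $\alpha$, (\ref{psi}) and (\ref{curves}) give $1-\rho_3\sim(c_0\alpha)^{-2}$ and $\dot\rho_3\sim2(1-\rho_3)/\alpha$, with $c_0=\sqrt{2/\pi}\av{\lambda(z)}\approx0.72$. Then (\ref{gap}) yields $\rho_3-\rho_2\sim(1-\rho_3)/\alpha$, that is
\[
\cE_2\sim\cE_3\sim\frac{1}{\pi c_0\alpha}\approx\frac{0.44}{\alpha},\qquad \frac{\cE_2}{\cE_3}-1\sim\frac1{2\alpha}.
\]

Next we collect what is needed about the posterior. Limits of random quantities are meant in probability, and $\Pi_U$ is the orthogonal projection onto $U$. Let $X$ be Gaussian with covariance $\sigma^2I$, conditioned on a convex set. By the Brascamp--Lieb inequality \cite{Bra76}, this law and all its exponential tilts have covariance at most $\sigma^2I$. So $\langle e^{v\cdot(X-\av X)}\rangle\le e^{\sigma^2|v|^2/2}$ for all $v$. Averaging over a centered Gaussian $v\in U$ of variance $1/(2\sigma^2)$ gives
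\begin{equation}
\av{\exp\left(|\Pi_U(X-\av X)|^2/4\sigma^2\right)}\le2^{(\dim U)/2}. \label{conc}
\end{equation}
Let $\cF_\mu$ be generated by the seed and the first $\mu$ examples, and let $m^\mu=\av{B\mid\cF_\mu}$. Multiplying $B$ by an independent random length makes it Gaussian with covariance $I/N$. This preserves the labels and changes $B$ and $m^\mu$ by $o(1)$. The posterior is then a Gaussian conditioned on a convex cone. By (\ref{conc}) and a union bound, any $e^{o(N)}$ subspaces $U$ which are $\cF_\mu$-measurable and have dimension $o(N)$ satisfy
\begin{equation}
\max_U|\Pi_U(B-m^\mu)|\to0. \label{blind}
\end{equation}

Let $\mu/N\to a>0$ and let $B'$ be a sample from the posterior. For the Gaussian teacher it is proved in \cite[Eq.~(7)]{Bar19} that $|B\cdot B'|$ converges to the maximizer of the replica symmetric potential, whenever this is unique. In our case the potential has derivative $(a\psi(p)-p)/(2(1-p))$, so the limit is $\rho_3(a)$. By (\ref{conc}), both $(B-m^\mu)\cdot B'$ and $(B'-m^\mu)\cdot m^\mu$ tend to zero. Hence
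\begin{equation}
B\cdot B',\quad B\cdot m^\mu,\quad|m^\mu|^2\ \to\ \rho_3(a). \label{overlap}
\end{equation}
We also need the posterior variance of the teacher's field on a training input,
\begin{equation}
\av{\left(\xi^\mu\cdot(B-m^\mu)\right)^2}\to V(\rho_3(a)). \label{cavity}
\end{equation}
To prove it we use the conditional normality argument of \cite{Dia84}. Put $m=m^{\mu-1}$, and let $\varphi$ be the characteristic function of $\xi^\mu\cdot(B-m)$ given $\cF_{\mu-1}$ and $\xi^\mu$. With $B'$ sampled at time $\mu-1$,
\[
\av{\varphi(t)}=\av{e^{-t^2|B-m|^2/2}},\qquad\av{|\varphi(t)|^2}=\av{e^{-t^2|B-B'|^2/2}}.
\]
So (\ref{overlap}) gives $\varphi(t)\to e^{-t^2(1-\rho_3)/2}$ in mean square. The conditional law thus becomes a centered Gaussian of variance $1-\rho_3$, while $\xi^\mu\cdot m$ becomes one of variance $\rho_3$. Fourth moments are bounded, and conditioning on the label yields (\ref{cavity}). Applied to the test input, the same argument recovers the fact that no classifier has an error below $\cE_3-o(1)$.

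We now describe the ensembles which attain the first two curves. For $\cE_1$ all students start at zero and use the rule of \cite{Kin92}. In terms of the student's field $x$ it reads
\begin{equation}
f^\mu=Y_{\rho(\mu/N)}(x,\tau^\mu)-x, \label{KC}
\end{equation}
with $\rho=\rho_1$. More generally, let $\rho\in[0,1)$ be any solution of the first equation in (\ref{curves}). With $y$ the teacher's field, the order parameters $R=B\cdot J$ and $P=|J|^2$ obey $\dot R=\av{yf}$ and $\dot P=\av{2xf+f^2}$, and these equations are solved by $R=P=\rho$. Since (\ref{KC}) is smooth in $x$ and grows linearly, their right-hand sides are locally Lipschitz and the increments of $R$ and $P$ have variance $O((1+P)^2/N^2)$. Under these conditions the order parameters converge in mean square to the solution, uniformly over the time steps, provided they converge initially \cite{Ree98}.

For $\cE_2$ we use $n$ students as \emph{recorders}. The $\nu$-th starts at zero and moves only at step $\nu$, to $\tau^\nu\xi^\nu/N^2$. At time $\mu$ the record then contains the Gram matrix of the inputs seen so far. By rotational symmetry $m^\mu$ is a linear combination of these inputs, with coefficients determined by the Gram matrix and the labels. So $m^\mu\cdot\xi^\mu$ is a function of the record. All other students are \emph{trackers}. They start at zero and make a Kaczmarz projection \cite{Kac37} aimed at the posterior mean,
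\begin{equation}
J^\mu=J^{\mu-1}+\frac{\xi^\mu\cdot(m^\mu-J^{\mu-1})}{|\xi^\mu|^2}\,\xi^\mu.
\end{equation}
This replaces the component of $B-J$ along $\xi^\mu$ by that of $B-m^\mu$. Hence $d_\mu=\av{|B-J^\mu|^2}$ satisfies
\[
d_\mu=(1-1/N)\,d_{\mu-1}+\av{\left(\xi^\mu\cdot(B-m^\mu)\right)^2/|\xi^\mu|^2}.
\]
The last term is at most $1/N$. As $|\xi^\mu|^2/N\to1$ and fourth moments are bounded, (\ref{cavity}) and dominated convergence give
\begin{equation}
d_n\to e^{-\alpha}+\int_0^\alpha e^{a-\alpha}V(\rho_3(a))\,da=1-\rho_2(\alpha). \label{track}
\end{equation}

The main step is to show that nothing better is possible. For a set $S$ of students, let $\rho_S^\mu$ be the squared length of the projection of $B$ onto the span of the $J_i^\mu$, $i\in S$. Consider a nonrandom family of $e^{o(N)}$ sets, each with at most $k=o(N)$ members. We shall prove that
\begin{align}
\max_S\rho_S^n&\le\rho_2(\alpha)+o(1)&&\text{if each $f_i^\mu$ is $\cF_\mu$-measurable,}\label{span2}\\
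\max_S\rho_S^n&\le\rho_1(\alpha)+o(1)&&\text{if all sets in the family are closed.}\label{span1}
\end{align}
The condition in (\ref{span2}) holds for every ensemble. It even grants the students unlimited access to past examples.

As in \cite{Man17,Ope26} we cut the stream into blocks. Let $\delta$ be small, with $\alpha/\delta$ an integer. Block $j$ runs from $t=\lfloor j\delta N\rfloor$ to $t'=\lfloor(j+1)\delta N\rfloor$ and has $b=t'-t$ examples. We first let $N\to\infty$ and then $\delta\to0$. An event is called overwhelming if it fails with probability at most $e^{-cN}$, for some $c>0$ independent of $N$ and $S$. Such events hold for the whole family at once, and all $o(1)$ terms below are uniform in $S$.

Fix $S$ and a block. Let $U$ be the span of the students in $S$ at time $t$, and put $u=\Pi_UB$, $\rho=|u|^2$ and $\rho'=\rho_S^{t'}$. Let $A$ be the $b\times N$ matrix of the inputs in the block, $y=AB$ and $A_\perp=A(I-\Pi_U)$. Each student in $S$ has a vector of $b$ amplitudes, and these vectors span a subspace $C\subset\R^b$ of dimension at most $k$. By (\ref{update}) the span at time $t'$ lies in the orthogonal sum of $U$ and $A_\perp^TC$.

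The singular values of a standard Gaussian $b\times N'$ matrix, $b\le N'$, lie within $\sqrt b+r$ of $\sqrt{N'}$ except with probability $2e^{-r^2/2}$ \cite{Dav01}. Since $A$ is independent of $B$ and $\cF_t$, those of $A$ and $A_\perp$ overwhelmingly lie within $2\sqrt{\delta N}$ of $\sqrt N$. Also $B\cdot A_\perp^Tc=c\cdot(y-Au)$ for all $c$. Hence
\begin{equation}
\rho'\le\rho+(1-2\sqrt\delta)^{-2}N^{-1}|\Pi_C(y-Au)|^2. \label{geo}
\end{equation}
Set $p=\rho_3(j\delta)$ for the proof of (\ref{span2}) and $p=\rho$ for that of (\ref{span1}). In each case we shall find $\hat y\in\R^b$ such that
\begin{align}
N^{-1}|\hat y-Au|^2&=\delta\,(1-\rho-V(p))+o(1),\label{signal}\\
N^{-1}|\Pi_C(y-\hat y)|^2&\le\eta_j+o(1).\label{noise}
\end{align}
Here $\eta_j\ge0$ does not depend on $S$, and $\sum_j\av{\eta_j}$ vanishes in the double limit. Given this, (\ref{geo}) and the triangle inequality yield
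\begin{equation}
\rho'\le\rho+\delta\,(1-\rho-V(p))+O\!\left(\delta^{3/2}+\sqrt{\delta\eta_j}+\eta_j\right)+o(1). \label{euler}
\end{equation}
The first two terms are an Euler step for the relevant equation in (\ref{curves}). In both cases this step is a nondecreasing, $1$-Lipschitz function of $\rho$, so the errors at most add up. By the Cauchy--Schwarz inequality their sum vanishes in the double limit. Since $\max_S\rho_S^0\to0$ by (\ref{blind}), the claims (\ref{span2}) and (\ref{span1}) follow.

For (\ref{span2}) take $\hat y_\mu=Y_p(m^t\cdot\xi^\mu,\tau^\mu)$. Given $B$ and $\cF_t$, the terms $(\hat y_\mu-u\cdot\xi^\mu)^2$ are independent and identically distributed, with uniformly exponential tails. By Bernstein's inequality their average is overwhelmingly within any fixed distance of their mean. This mean is a continuous function of the Gram matrix of $u$, $m^t$ and $B$. From (\ref{blind}) we have $u\cdot m^t=\rho+o(1)$, and with (\ref{overlap}) this implies $\rho\le p+o(1)$. So up to $o(1)$ the Gram matrix is the covariance of $(W_\rho,W_p,W_1)$ with $\rho\le p$. For these variables $W_1-Y_p$ is orthogonal to $Y_p-W_\rho$, whence
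\begin{equation}
\av{(Y_p-W_\rho)^2}=1-\rho-V(p). \label{pyth}
\end{equation}
This proves (\ref{signal}). Further,
\[
|\Pi_C(y-\hat y)|\le\|A\|\,|\Pi_{A^TC}(B-m^{t'})|+|Am^{t'}-\hat y|.
\]
The space $A^TC$ is $\cF_{t'}$-measurable, so the first term is $o(\sqrt N)$ by (\ref{blind}). Thus (\ref{noise}) holds with $\eta_j=2|Am^{t'}-\hat y|^2/N$. Now $Am^{t'}=\av{y\mid\cF_{t'}}$, and $\hat y$ is $\cF_{t'}$-measurable. Using (\ref{overlap}), (\ref{cavity}) and the symmetry of $m^{t'}$ in the examples,
\[
\av{\eta_j}=\frac2N\av{|y-\hat y|^2-|y-Am^{t'}|^2}\to2\delta\left[V(\rho_3(j\delta))-V(\rho_3(j\delta+\delta))\right].
\]
The sum over $j$ telescopes and is at most $2\delta$. This completes the proof of (\ref{span2}).

For (\ref{span1}) condition on $B$ and $\cF_t$. We may assume $\rho<1$, since otherwise (\ref{euler}) is trivial. Write $B-u=\sqrt{1-\rho}\,v$ and $G=A_\perp A_\perp^T$. The fields of the students in $S$ during the block can be computed recursively from $A\Pi_U$, the amplitudes, and $AA^T=A\Pi_UA^T+G$. As $S$ is closed, $C$ is therefore a function of $A\Pi_U$, $G$ and the labels. The idea is to replace $y$ by a nearby vector whose unknown part is independent of $G$.

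The matrices $A\Pi_U$, $G$ and $G^{-1/2}A_\perp$ are independent, and the rows of the last are a uniformly random orthonormal system in $U^\perp$. Let $\chi$ be the length of an independent standard normal vector in $U^\perp$. Then $z=\chi G^{-1/2}A_\perp v$ is standard normal in $\R^b$ and independent of $A\Pi_U$ and $G$. Define
\[
\tilde y=Au+\sqrt{1-\rho}\,z,\qquad\tilde\tau_\mu=\sign\tilde y_\mu,\qquad\hat y_\mu=Y_\rho(u\cdot\xi^\mu,\tilde\tau_\mu).
\]
The pairs $(u\cdot\xi^\mu,\tilde y_\mu)$ are independent copies of $(W_\rho,W_1)$. So (\ref{signal}) follows from Bernstein's inequality and (\ref{pyth}).

We have $y-\tilde y=\sqrt{1-\rho}\,(G^{1/2}/\chi-I)z$, and overwhelmingly $\|G^{1/2}/\chi-I\|\le3\sqrt\delta$. Hence overwhelmingly $|y-\tilde y|^2\le10\delta b$. If $\tau^\mu\ne\tilde\tau_\mu$, then $|\tilde y_\mu|\le\delta^{1/3}$ or $|y_\mu-\tilde y_\mu|>\delta^{1/3}$. Overwhelmingly the first holds for at most $\delta^{1/3}b$ indices and the second for at most $10\delta^{1/3}b$. So the true labels differ from $\tilde\tau$ in at most $\theta b$ places, where $\theta=11\delta^{1/3}<1/2$. There are at most $e^{sb}$ such label patterns, with $s=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$.

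Now condition also on $A\Pi_U$, $G$ and $\tilde\tau$. Each pattern then determines a fixed subspace $C'$ of dimension at most $k$. The vector $\tilde y$ is a Gaussian of variance $1-\rho\le1$ conditioned on an orthant, and its mean is $\hat y$. By (\ref{conc}), the probability that $|\Pi_{C'}(\tilde y-\hat y)|^2>8sb$ for some pattern is at most $e^{sb}2^{k/2}e^{-2sb}$, which is exponentially small. Overwhelmingly $C$ is one of the $C'$. Thus (\ref{noise}) holds with $\eta_j=\delta(20\delta+16s)$. The sum over the blocks is $\alpha(20\delta+16s)$, which vanishes with $\delta$. This completes the proof of (\ref{span1}).

To pass from spans to votes, suppose a classifier depends on the test input only through $\Pi_U\xi$. Given this projection, the more probable label is $\sign(\Pi_UB\cdot\xi)$. So the error is at least $\cE(|\Pi_UB|^2)$. The whole ensemble is a closed set, and (\ref{span1}) gives the lower bound $\cE_1$ for $K=o(N)$, for the vote as well as for the mean weight vector. The mean weight vector itself obeys (\ref{update}) with $\cF_\mu$-measurable amplitudes. So (\ref{span2}) gives it the lower bound $\cE_2$ for every $K$.

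For the vote of a large ensemble we use the sampling device of \cite{Sch98}. Draw $k$ students independently from the weights $w_i$, and let $S$ be the set obtained. On an input with $\sign(B\cdot\xi)M(\xi)>\gamma$, Hoeffding's inequality shows that the majority of the sample is correct except with probability $e^{-k\gamma^2/2}$. Hence
\begin{equation}
\epsilon_\gamma\ge\av{\cE(\rho_S^n)}-e^{-k\gamma^2/2}. \label{poll}
\end{equation}
If $\gamma^2N\to\infty$, choose $k=o(N)$ with $k\gamma^2\to\infty$. For uniform weights $S$ is independent of the training process. We may thus condition on it and apply (\ref{span2}) to a family with one member. Since (\ref{span2}) holds for every sequence of sets, it holds uniformly in $S$, and we obtain the lower bound in Theorem~1(b). For range $L=o(\gamma^2N)$ we can also require $kL=o(N)$. Unions of closed sets are closed, so $S$ lies in a closed set of size at most $kL$, and (\ref{span1}) gives the lower bound in (d).

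For the weights of Theorem~2 we require in addition $k\ln(2+K/N)=o(N)$, and take the family of all possible samples, or of their closed enlargements. The logarithm of its size is at most
\[
\ln\binom{K+k}{k}\le k\left[1+\ln(N/k)+\ln(1+K/N)\right]=o(N).
\]
So the same bounds follow from (\ref{poll}). If students may be replaced, $k$ students at the end of a block descend from at most $k$ at its start. Then (\ref{geo}) holds with $U$ the span of these ancestors, and $C$ is still $\cF_{t'}$-measurable. In the proof of (\ref{span2}), the vector $\hat y$ does not depend on $S$, (\ref{signal}) holds for all sets of ancestors at once, and (\ref{noise}) for all sets of descendants. As the Euler step is monotone, (\ref{euler}) applies to $\max_S\rho_S$. This proves Theorem~2.

The bound $\cE_1$ is attained by (\ref{KC}). For a tracker, write $|B-J^n|^2=1-|u|^2+|u-J^n|^2$, with $u$ the projection of $B$ onto the line through $J^n$. The mean of this tends to $1-\rho_2$ by (\ref{track}), while $|u|^2\le\rho_2+o(1)$ by (\ref{span2}). Hence $|u|^2\to\rho_2$ and $|u-J^n|\to0$, that is
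\begin{equation}
B\cdot J^n\to\rho_2,\qquad|J^n|^2\to\rho_2. \label{calib}
\end{equation}
For $K\ge3n$ the trackers decide the vote with $|M|\ge1/3$. For $K>n$ they determine the direction of the mean weight vector, since the recorders sum to a vector of length $o(1)$. So $\cE_2$ is attained in both cases.

It remains to reach the Bayes error in Theorem~1(c). Take $n$ recorders, and let the other students start at independent, uniformly random unit vectors and stay there for $n-1$ steps. At the last step $J_i\cdot m^n$ is a function of the record, because $m^n$ is a known combination of the inputs. The recorders, and all students with $J_i\cdot m^n<0$, now add $\pm\Lambda\xi^n$ with independent random signs. We take $\Lambda$ so large that, with probability $1-o(1)$, all their votes equal $\pm\sign(\xi^n\cdot\xi)$ and are thus fair coins. Given the training set and $\xi$, the votes are then independent. A recorder's vote has mean zero, and any other vote has mean $\pi^{-1}\arcsin(m^n\cdot\xi/(|m^n||\xi|))$. For $K/N\to\infty$ we obtain
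\[
\sqrt N\,M(\xi)=\frac{m^n\cdot\xi}{\pi|m^n|}+o(1).
\]
With (\ref{overlap}) this gives $\epsilon_\gamma\to\cE_3$ for $\gamma^2N\to0$, and Theorem~1 is proved.

We turn to Theorem~3. For (a), run recorders and trackers up to $\alpha_0=\min(\alpha,\kappa/4)$. By (\ref{calib}) the trackers can then switch to (\ref{KC}), along the solution of the first equation in (\ref{curves}) which passes through $\rho_2(\alpha_0)>\rho_1(\alpha_0)$. Solutions of this equation do not cross, so the advantage persists.

For (b), let $J$ be the final vector of a student using (\ref{KC}) if $j=1$, and of a tracker if $j=2$. By (\ref{blind}) and (\ref{overlap}), $|m^n-J|^2\to\rho_3-\rho_j$. Put $c^2=1-e^{-2\kappa}$. Let all further students start uniformly and independently on the sphere of radius $c\sqrt{\rho_3-\rho_j}$ and copy the amplitudes of $J$, so that they end at $J+J_i^0$. A spherical cap with cosine $r\in(0,1)$ has measure $(1-r^2)^{N/2+o(N)}$. So the largest cosine between $m^n-J$ and any $J_i^0$ tends to $c$. Give all the weight to the corresponding student $J^*$. Then $|m^n-J^*|^2\to e^{-2\kappa}(\rho_3-\rho_j)$, and by (\ref{blind})
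\[
|B-J^*|^2\to1-\rho_3+e^{-2\kappa}(\rho_3-\rho_j).
\]
The claim follows, since any vector within distance $\sqrt{1-\rho}<1$ of $B$ has an error of at most $\cE(\rho)$.

For (c) we first improve on the optimal single student by a correction which couples old examples to later ones. Reserve the last example. Let $I_2$ be the $\lfloor\delta^3N\rfloor$ steps before it, and $I_1$ the $\lfloor\delta N\rfloor$ steps before those. Let $J''$, $J'$ and $J$ be the vectors of a student using (\ref{KC}) at the start of $I_1$, the end of $I_1$ and the end of $I_2$. With $A$ the matrix of the inputs in $I_1$, put
\[
D=N^{-1}A^TA-\delta I,\qquad g=N^{-1}\sum_{\nu\in I_2}\tau^\nu\xi^\nu,\qquad\rho=\rho_1(\alpha).
\]
The following estimates hold with probability $1-o(1)$, with constants independent of $\delta$.

Let $x$ and $f$ be the vectors of this student's fields and amplitudes in $I_1$, and let $y=AB$. By the law of large numbers for martingales, $|f|^2$ and $|y|^2$ are $O(\delta N)$, and $N^{-1}y\cdot(y-x-f)=\delta V(\rho)+O(\delta^2)$. Throughout $I_1$ the student stays within $\|A\||f|/N=O(\sqrt\delta)$ of $J''$. Each entry of $x-AJ''$ is the current distance from $J''$ times a fresh standard normal variable, so $|x-AJ''|=O(\delta\sqrt N)$. Since $\|N^{-1}AA^T-I\|=O(\sqrt\delta)$, the vector
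\[
AJ'-x-f=(AJ''-x)+(N^{-1}AA^T-I)f
\]
has length $O(\delta\sqrt N)$. Therefore
\begin{align}
(B-J')\cdot DB&=N^{-1}y\cdot(y-AJ')-\delta(1-B\cdot J')\nonumber\\
&=-\delta(1-\rho)\psi(\rho)+O(\delta^{3/2}).\label{corr}
\end{align}

Now condition on $B$ and on the examples up to the end of $I_1$. Let $\Pi$ project onto the span of $B$ and $J'$. The joint law of $J$ and $g$ is invariant under the rotations fixing this span. Average over these rotations, using $\|D\|=O(1)$ and $\operatorname{tr}D=o(N)$. The terms which involve the orthogonal complement have mean $o(1)$ and variance $O(1/N)$, so
\[
(B-J)\cdot Dg=\Pi(B-J)\cdot D\,\Pi g+o(1).
\]
By the law of large numbers $\Pi g=\delta^3\sqrt{2/\pi}\,B+o(1)$, and as above $|J-J'|=O(\delta^{3/2})$. Hence $(B-J)\cdot Dg$ equals $\delta^3\sqrt{2/\pi}$ times an expression of the form (\ref{corr}), up to $o(1)$. For a small fixed $\delta$ it is negative and bounded away from zero. As $|Dg|=O(1)$, there are constants $\beta,\beta'>0$ such that
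\begin{equation}
\bar J=J-\beta Dg=J+\beta\delta g-\frac\beta N\sum_{\mu\in I_1}(g\cdot\xi^\mu)\,\xi^\mu \label{better}
\end{equation}
satisfies $|B-\bar J|^2\le1-\rho-\beta'$. Its error is thus below $\cE_1$ by a constant.

The vector $\bar J$ can be realized by a vote without any interaction. Each student starts at zero and picks one of three roles with equal probability. After $n-1$ steps it holds a vector $v$ and knows a number $c>0$.
\begin{itemize}
\item In the first role it uses (\ref{KC}), so that $v=J$, and sets $c=3$.
\item In the second it does Hebbian learning on $I_2$, so that $v=g$, and sets $c=3\beta\delta$.
\item In the third it picks a uniform $\mu\in I_1$ and a random sign, moves to $v=\pm\xi^\mu$, and stays there. Its own fields during $I_2$ reveal $v\cdot g$. It sets $c=6\beta N^{-1}|I_1|\,(1+\max(0,-v\cdot g))$.
\end{itemize}
The average of $cv$ over the student's coin flips is exactly (\ref{better}). At the last step the student adds $c^{-1}\zeta(\ln N)^{5/4}\xi^n$, with $\zeta$ uniform on $[-1,1]$. Its vote is then $\sign(cv\cdot\xi+\zeta\Lambda)$, where $\Lambda=(\ln N)^{5/4}\xi^n\cdot\xi$ is of exact order $\sqrt N(\ln N)^{5/4}$ in probability.

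Gaussian tail bounds give $\max_{\mu\in I_1}|g\cdot\xi^\mu|=O(\sqrt{\ln N})$ and $\max_{\mu\in I_1}|\xi\cdot\xi^\mu|=O(\sqrt{N\ln N})$. So with probability $1-o(1)$ every possible value of $|cv\cdot\xi|$ is below $|\Lambda|$. The mean vote is then exactly $\bar J\cdot\xi/|\Lambda|$. Both $\gamma$ and the sampling fluctuation $K^{-1/2}$ are $o(1/|\Lambda|)$, and $|\bar J|$ is bounded away from zero. Hence $\epsilon_\gamma$ differs by $o(1)$ from the error of $\bar J$, which proves Theorem~3.

So an ensemble can make use of a large state space, but only in specific ways. With a clear majority it needs interactions whose range is proportional to $N$, or selection from exponentially many students. Interactions alone remove the asymptotic factor of two between online and batch learning. Yet at every finite $\alpha$ they leave the gap (\ref{gap}), even when the whole training set is in memory, because the coefficient of each example must be fixed before the later ones are seen. A vote with a margin of order $N^{-1/2}$ is the point where this constraint stops binding. We have not determined the optimal error in the crossover regions, where $K/N$, $\gamma^2N$ or $(\ln K)/N$ is of order one. It also remains open whether polynomially many noninteracting students can approach the Bayes error by a plain majority vote.

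\begin{thebibliography}{99}

\bibitem{Bar19}
J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a.
\newblock Optimal errors and phase transitions in high-dimensional generalized linear models.
\newblock {\em Proc. Natl. Acad. Sci. USA}, 116:5451, 2019. Equation numbers refer to Part~I of arXiv:1708.03395.

\bibitem{Bra76}
H.~J. Brascamp and E.~H. Lieb.
\newblock On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
\newblock {\em J. Funct. Anal.}, 22:366, 1976.

\bibitem{Dav01}
K.~R. Davidson and S.~J. Szarek.
\newblock Local operator theory, random matrices and Banach spaces.
\newblock In {\em Handbook of the Geometry of Banach Spaces}, volume~1, page 317. North-Holland, 2001.

\bibitem{Dia84}
P.~Diaconis and D.~Freedman.
\newblock Asymptotics of graphical projection pursuit.
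\newblock {\em Ann. Statist.}, 12:793, 1984.

\bibitem{Kac37}
S.~Kaczmarz.
\newblock Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen.
\newblock {\em Bull. Int. Acad. Polon. Sci. Lett. A}, 35:355, 1937.

\bibitem{Kin92}
O.~Kinouchi and N.~Caticha.
\newblock Optimal generalization in perceptrons.
\newblock {\em J. Phys. A}, 25:6243, 1992.

\bibitem{Man17}
A.~Manoel, F.~Krzakala, E.~W. Tramel, and L.~Zdeborov\'a.
\newblock Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing.
\newblock arXiv:1706.00705, 2017.

\bibitem{Miy05}
S.~Miyoshi, K.~Hara, and M.~Okada.
\newblock Analysis of ensemble learning using simple perceptrons based on online learning theory.
\newblock {\em Phys. Rev. E}, 71:036116, 2005.

\bibitem{Ope26}
OpenAI.
\newblock Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression.
\newblock Preprint, github.com/openai/math, 2026.

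\bibitem{Opp91}
M.~Opper and D.~Haussler.
\newblock Generalization performance of Bayes optimal classification algorithm for learning a perceptron.
\newblock {\em Phys. Rev. Lett.}, 66:2677, 1991.

\bibitem{Ree98}
G.~Reents and R.~Urbanczik.
\newblock Self-averaging and on-line learning.
\newblock {\em Phys. Rev. Lett.}, 80:5445, 1998.

\bibitem{Sam53}
M.~R. Sampford.
\newblock Some inequalities on Mill's ratio and related functions.
\newblock {\em Ann. Math. Statist.}, 24:130, 1953.

\bibitem{Sch98}
R.~E. Schapire, Y.~Freund, P.~Bartlett, and W.~S. Lee.
\newblock Boosting the margin: a new explanation for the effectiveness of voting methods.
\newblock {\em Ann. Statist.}, 26:1651, 1998.

\bibitem{Sha19}
V.~Sharan, A.~Sidford, and G.~Valiant.
\newblock Memory-sample tradeoffs for linear regression with small error.
\newblock arXiv:1904.08544, 2019.

\bibitem{Urb99}
R.~Urbanczik.
\newblock Online learning with ensembles.
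\newblock arXiv:cond-mat/9907487, 1999.

\end{thebibliography}

\end{document}
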